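\documentclass[11pt]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{lmodern}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rrd}{\mathrm{d}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\step}[1]{\par\vspace{.1cm}\noindent{\em #1} }
\newcommand{\head}[1]{\par\vspace{.1cm}\noindent\textbf{#1} }

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title[Minimum energy control of nonlinear and time-varying systems]{On Infinite-horizon Minimum Energy Control of Nonlinear and Time-varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

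\begin{document}

\begin{abstract}
We study infinite-horizon minimum energy control of $C^2$ control-affine systems with a stabilizable linearization at the origin. The coefficients may be constant in time or driven by a flow on a compact space. We prove that the origin is an isolated invariant set of the uncontrolled system if and only if the problem, posed in each sufficiently small ball, has a solution for all initial states near the origin and all phases of the driving flow. For unconstrained linear systems, we show that if the driving flow is minimal, then solvability for all initial states on a nonmeager set of phases is equivalent to exponential dichotomy. If it is ergodic, then the solvable initial states almost surely form a subspace whose codimension is the number of zero Lyapunov exponents. These results extend the imaginary eigenvalue criterion for linear time-invariant systems.
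\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega$ be a compact metric space carrying a continuous flow $(t,\omega)\mapsto\omega_t$. The subject of this paper is the control-affine system
\begin{equation}\label{eq:sys}
\dot x(t)=f(\omega_t,x(t))+g(\omega_t,x(t))\,u(t),
\end{equation}
with $x(t)\in\R^n$ and $u(t)\in\R^m$. Throughout, $f$, $g$ and their derivatives in $x$ up to order two are continuous on $\Omega\times\R^n$, and $f(\omega,0)=0$.

When $\Omega$ is a point, \eqref{eq:sys} is time-invariant. Circles and tori give periodic and quasi-periodic systems. More general bounded and uniformly continuous time dependence is covered by taking for $\Omega$ the closure of the set of time translates of the coefficients. We call $\omega$ the \emph{phase}.

The linearization of~\eqref{eq:sys} at the origin is the pair $A(\omega):=\partial_xf(\omega,0)$, $B(\omega):=g(\omega,0)$. It is \emph{stabilizable} if there are a continuous $F:\Omega\to\R^{m\times n}$ and constants $c\geq1$, $\alpha>0$ such that the transition matrix $\Psi_\omega$ of $\dot x=(A+BF)(\omega_t)x$ satisfies
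\begin{equation}\label{eq:stab}
\|\Psi_\omega(t,s)\|\leq c\,e^{-2\alpha(t-s)}\quad\mbox{for all }\omega\in\Omega\mbox{ and }t\geq s.
\end{equation}
For constant matrices, this is the usual notion.

Belabbas and Chen~\cite{BC} considered stabilizable linear time-invariant systems. They proved that every initial state can be steered asymptotically to the origin by a control of least $\rL^2$-norm exactly when $A$ has no imaginary eigenvalue. We determine what replaces this spectral condition for~\eqref{eq:sys}. Since a hypothesis on the linearization says nothing about distant states, the problem is posed in an open set $N\subseteq\R^n$ that contains the origin. The choice $N=\R^n$ is allowed.

\begin{definition}[Admissible control]
Let $(\omega,x_0)\in\Omega\times N$. A control $u\in\rL^2([0,\infty),\R^m)$ is \emph{admissible in $N$} if the solution of~\eqref{eq:sys} issued from $x_0$ exists on $[0,\infty)$, stays in $N$, and tends to $0$. These controls form the set $\cU_N(\omega,x_0)$.
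\end{definition}

\begin{problem}[Minimum energy control in $N$]\label{prob}
Given $(\omega,x_0)\in\Omega\times N$, find a control in $\cU_N(\omega,x_0)$ that attains
$$
V_N(\omega,x_0):=\inf_{u\in\cU_N(\omega,x_0)}\eta(u),\qquad\mbox{where }\ \eta(u):=\int_0^\infty\|u(t)\|^2\rrd t.
$$
\end{problem}

Write $D_r$ for the open ball of radius $r$ about the origin.

\begin{definition}[Solvability]
Problem~\ref{prob} is \emph{locally solvable in $N$} if, for some $\delta>0$, it has a solution for all $(\omega,x_0)\in\Omega\times D_\delta$. It is \emph{stably solvable in $N$} if for every $\epsilon>0$ there is a $\delta>0$ such that, for all $(\omega,x_0)\in\Omega\times D_\delta$, it has a solution whose trajectory stays in $D_\epsilon$.
\end{definition}

A \emph{free solution} is a solution of~\eqref{eq:sys} with $u=0$, for some phase. It is \emph{entire} if it is defined on all of $\R$. The next notion is due to Conley~\cite{Conley}.

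\begin{definition}[Isolation]\label{def:iso}
The origin is an \emph{isolated invariant set} if, for some $r>0$, every entire free solution with values in $\overline D_r$ is identically zero.
\end{definition}

Our main theorem says that this property of the drift decides the existence of minimum energy controls.

\begin{theorem}\label{th:main}
Suppose that the linearization of~\eqref{eq:sys} is stabilizable. Then, the following are equivalent:
\begin{enumerate}
\item[(a)] The origin is an isolated invariant set.
\item[(b)] Problem~\ref{prob} is locally solvable in $D_r$ for every sufficiently small $r>0$.
\item[(c)] Problem~\ref{prob} is stably solvable in some open set $N$ containing the origin.
\end{enumerate}
\end{theorem}

For a linear time-invariant system, (a) says that $A$ has no imaginary eigenvalue. Section~\ref{sec:main} contains a global version of Theorem~\ref{th:main}, under additional hypotheses, and two theorems on linear time-varying systems with no state constraint. Each of the latter two contains \cite[Theorem~1.1]{BC} as the case where $\Omega$ is a point. Complex systems are included by identifying $\C^n$ with $\R^{2n}$.

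\head{Weighted costs.}
Theorem~\ref{th:main} also holds for the cost $\int_0^\infty u^\top R(\omega_t,x)u\,\rrd t$, where $R$ is positive definite and as regular as $g$. Indeed, replacing $g$ with $gR^{-1/2}$ changes neither the free solutions nor stabilizability. It also preserves square integrability of controls along bounded trajectories.

\head{Imaginary eigenvalues need not be an obstruction.}
The systems $\dot x=u$ and $\dot x=x^3+u$ have the same linearization. The first has no optimal control for any $x_0\neq0$. For the second, the identity $\frac{\rrd}{\rrd t}x^4=(u+2x^3)^2-u^2$ shows that $u=-2x^3$ is optimal for every $x_0$. This is a general phenomenon. By Corollary~\ref{cor:criteria}, for \emph{every} stabilizable pair of matrices $(A,B)$ and every $\kappa\neq0$, the system
$$
\dot x=Ax+\kappa\|x\|^2x+Bu
$$
satisfies (a)--(c). Imaginary eigenvalues still affect the speed of convergence; see Proposition~\ref{prop:structure}.

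\head{On the form of conditions (b) and (c).}
These conditions cannot be weakened to solvability in a single set $N$. Let $\Omega=[-\infty,\infty]$ with $\omega_t=\omega+t$, and consider
\begin{equation}\label{eq:tanh}
\dot x=-\tanh(\omega_t)\,x+u,\qquad N=\R.
\end{equation}
The zero control is optimal for $\omega>-\infty$, and $u=-2x$ is optimal for $\omega=-\infty$. Yet all multiples of $1/\cosh t$ are entire free solutions, so (a) fails. For a nonlinear system in one fixed set $N$, with no stability requirement, we obtain a necessary condition (Theorem~\ref{th:obstruction}) and a sufficient condition (Proposition~\ref{prop:suff}), and do not claim an equivalence.

\head{Earlier work.}
For controllable linear time-invariant systems, the eigenvalue criterion was also proved by Gharesifard and Lewis~\cite{GL}. The underlying Riccati theory goes back to Willems~\cite{Willems}.

For nonlinear systems, the local theory in the tradition of Lukes~\cite{Lukes} uses the stable manifold of a hyperbolic equilibrium of the Hamiltonian system. With no state cost, this equilibrium is hyperbolic only if $A$ is. Sakamoto~\cite{Sakamoto} gives sufficient conditions for existence, which require an exponentially stable drift or a coercive state cost. Our proof of sufficiency uses the same direct method, with isolation in place of those assumptions.

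Our proof of necessity has antecedents in the fully actuated case $g=I$, where $\eta$ is, up to a factor, the Freidlin--Wentzell action, or the action of Ma\~n\'e's Lagrangian. There, limit cycles are known to obstruct the existence of minimum action curves~\cite{Heymann}, and recurrence of the drift is known to govern the Aubry set~\cite{FFR}. The idea that a value function is constant on a minimal set comes from that theory.

For linear time-varying systems, the closest result is the nonautonomous Yakubovich frequency theorem; see \cite[Chapter~7]{JONNF} and~\cite{FN}. It characterizes solvability for all phases, among trajectories in $\rL^2$, by exponential dichotomy and nonoscillation of the Hamiltonian system. Theorem~\ref{th:minimal} below derives the dichotomy from less: trajectories need only tend to zero, and only a nonmeager set of phases is used. Theorem~\ref{th:ergodic} applies when there is no dichotomy at all. Lyapunov exponents have been used for the dual Riccati equation, that of Kalman filtering without process noise, in~\cite{Bocquet}.

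\head{Outline of the proof.}
Section~\ref{sec:main} states the remaining results. The central one, Theorem~\ref{th:obstruction}, says that no optimal trajectory starts on a minimal set of the free flow away from the origin. In Section~\ref{sec:proofmain} we deduce Theorem~\ref{th:main} from it. If (b) holds and (a) fails, then Theorem~\ref{th:obstruction} forces a small entire free solution to come arbitrarily close to the origin in both time directions. We pose the problem in the ball whose boundary this solution just touches. Tracking a slightly shrunken copy of the solution shows that the infimum is zero, while the zero control is not admissible.

Theorem~\ref{th:obstruction} is proved in Section~\ref{sec:obstruction}. An optimal trajectory that starts on a minimal set remains optimal when an arbitrarily long free arc is placed before it. A maximum principle and the recurrence of the free flow then force the control to vanish forever. Linear systems are treated in Section~\ref{sec:linear}.

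\head{Notations.}
Norms of vectors are Euclidean, and norms of matrices are the induced ones. The columns of $g$ are $g_1,\ldots,g_m$, and $\inf\emptyset=\infty$. We often omit the argument $\omega_t$. The free solutions define a local flow $\varphi_t(\omega,x(0)):=(\omega_t,x(t))$ on $\Omega\times\R^n$, the \emph{free flow}. A \emph{minimal set} of a flow is a nonempty compact invariant set with no proper subset of the same kind. Every nonempty compact invariant set contains a minimal set, and every half-orbit in a minimal set is dense in it.

\section{Main Results}\label{sec:main}

In the rest of the paper, the linearization of~\eqref{eq:sys} is assumed stabilizable, and $F,c,\alpha$ are as in~\eqref{eq:stab}. The first result holds in any $N$ and at any distance from the origin. It needs no controllability assumption along the minimal set.

\begin{theorem}\label{th:obstruction}
Let $M\subseteq\Omega\times N$ be a minimal set of the free flow that is not contained in $\Omega\times\{0\}$. Then, Problem~\ref{prob} has no solution in $N$ for any $(\omega,x_0)\in M$.
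\end{theorem}

In the time-invariant case, the theorem applies to nonzero equilibria, to periodic orbits, and to quasi-periodic tori. For $\dot x=Ax+Bu$, an imaginary eigenvalue produces a nonzero equilibrium or a periodic orbit. This gives the necessity part of \cite[Theorem~1.1]{BC} with no Gramian asymptotics.

The global version of Theorem~\ref{th:main} reads as follows.

\begin{theorem}\label{th:global}
Let $N=\R^n$, and assume that
\begin{enumerate}
\item[(G1)] every $(\omega,x_0)$ has an admissible control;
\item[(G2)] for each $R>0$, the admissible trajectories with $\|x_0\|\leq R$ and $\eta(u)\leq R$, over all phases, lie in a common bounded set.
\end{enumerate}
Then, Problem~\ref{prob} has a solution for all $(\omega,x_0)$ and is stably solvable if and only if zero is the only bounded entire free solution.
\end{theorem}

If $g$ is bounded, then (G2) holds in two common situations. The first is $x^\top f(\omega,x)\leq a-b\|x\|^2$ with $b>0$, by Gronwall's inequality. The second is that $f(\omega,x)-A_\infty x$ is bounded for a matrix $A_\infty$ with no imaginary eigenvalue. There, one integrates the stable component forward from $0$ and the unstable component backward from $\infty$.

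We next describe the optimal controls. Consider the Hamiltonian system
\begin{equation}\label{eq:ham}
\dot x=\nabla_pH,\quad\dot p=-\nabla_xH,\quad\mbox{where }H:=p^\top f(\omega_t,x)-\tfrac12\|g(\omega_t,x)^\top p\|^2.
\end{equation}
Its right hand side is $C^1$ in $(x,p)$, so its solutions are determined by their initial values.

\begin{proposition}\label{prop:structure}
For any $N$ and $\omega$, the following items hold:
\begin{enumerate}
\item Every optimal control is of the form $u=-g(\omega_t,x)^\top p$, where $(x,p)$ is a solution of~\eqref{eq:ham} that tends to $(0,0)$.
\item The initial states with more than one optimal control form a Lebesgue null set.
\item If the system is time-invariant and $A$ has an imaginary eigenvalue, then the initial states with an exponentially convergent optimal trajectory form a Lebesgue null set.
\end{enumerate}
\end{proposition}

In several cases, Theorem~\ref{th:main} gives an explicit test.

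\begin{corollary}\label{cor:criteria}
Let system~\eqref{eq:sys} be time-invariant.
\begin{enumerate}
\item If $A$ has no imaginary eigenvalue, then (a)--(c) hold.
\item If the only imaginary eigenvalue of $A$ is a simple $0$, or if $f$ is a gradient, then (a)--(c) hold if and only if $0$ is an isolated zero of $f$.
\item If the only imaginary eigenvalues of $A$ are a simple pair $\pm\mathrm i\beta\neq0$, then (a)--(c) hold if and only if some neighborhood of $0$ contains no nonconstant periodic orbit.
\item If $f(x)=Ax+\phi(x)x$, where $\phi$ is $C^2$, $\phi(0)=0$, and $\phi$ is positive for all $x\neq0$ or negative for all $x\ne0$, then (a)--(c) hold.
\end{enumerate}
If the condition in item~2 or~3 fails, then Problem~\ref{prob} is not locally solvable in any $N$.
\end{corollary}

\begin{proof}
The last claim, and with it the necessity in items~2 and~3, follows from Theorem~\ref{th:obstruction}. It remains to verify (a). Let $x$ be a nonzero entire free solution in a small closed ball. It lies in a local center manifold~\cite{Vander}, whose dimension is the number of imaginary eigenvalues. This is impossible in item~1.

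On a one-dimensional center manifold, $x$ is an equilibrium or joins two distinct equilibria. If $f=\nabla h$, then $x$ is an equilibrium or has critical points at two different levels of $h$ in its limit sets. In each case the ball contains a nonzero equilibrium, which proves item~2.

In item~3, use polar coordinates on the center manifold in which the linear part is a rotation. The angular speed is close to $|\beta|$, so $x$ crosses a fixed ray infinitely often in both time directions. The radii of the crossings are monotone. One of their two limits is therefore positive. This limit is a fixed point of the return map, and gives a periodic orbit in the ball.

In item~4, we may reverse time and assume that $\phi\geq0$. We have $x(t)=\rho(t)e^{At}x(0)$ with $\rho(t)=\exp\int_0^t\phi(x(s))\rrd s$. On a small ball, $\max\phi<|\mathrm{Re}\,\lambda|$ for every non-imaginary eigenvalue $\lambda$. Boundedness on $\R$ thus places $x(0)$ in the center subspace of $A$, and hence $\inf_t\|e^{At}x(0)\|>0$. For $t\geq0$ we have $\rho(t)\geq1$, so $\|x(t)\|$ and $\phi(x(t))$ are bounded away from zero. Then $\rho(t)\to\infty$ and $x$ is unbounded, a contradiction.
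\end{proof}

We now turn to linear systems
\begin{equation}\label{eq:lin}
\dot x(t)=A(\omega_t)x(t)+B(\omega_t)u(t),\qquad N=\R^n.
\end{equation}
Let $\bS(\omega)$ be the set of initial states for which Problem~\ref{prob} has a solution. By Lemma~\ref{lem:riccati} below, $V_{\R^n}(\omega,x_0)=x_0^\top K(\omega)x_0$ for a bounded symmetric matrix function $K$, and $\bS(\omega)$ is a subspace. On $\bS(\omega)$ the optimal control is unique, and it produces the closed-loop system
\begin{equation}\label{eq:closed}
\dot x(t)=(A-BB^\top K)(\omega_t)\,x(t).
\end{equation}

Recall that $\dot x=A(\omega_t)x$ has an \emph{exponential dichotomy} if $\Omega\times\R^n$ is the direct sum of two continuous invariant subbundles on which solutions decay uniformly exponentially, in forward and in backward time respectively.

\begin{theorem}\label{th:minimal}
Suppose that $\Omega$ is a minimal set of its flow. Then, the following are equivalent for the stabilizable system~\eqref{eq:lin}:
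\begin{enumerate}
\item[(i)] The system $\dot x=A(\omega_t)x$ has an exponential dichotomy.
\item[(ii)] $\bS(\omega)=\R^n$ for all $\omega\in\Omega$.
\item[(iii)] $\bS(\omega)=\R^n$ for all $\omega$ in a nonmeager subset of $\Omega$.
\end{enumerate}
\end{theorem}

Example~\eqref{eq:tanh} shows that minimality cannot be omitted. The last result extends the reflection of eigenvalues and the description of the solvable initial states given in \cite[Proposition~2.2 and Theorem~2.3]{BC}.

\begin{theorem}\label{th:ergodic}
Let~\eqref{eq:lin} be stabilizable, and let $\mu$ be an ergodic invariant probability measure on $\Omega$. Let $\lambda_1,\ldots,\lambda_n$ be the Lyapunov exponents of $\dot x=A(\omega_t)x$ for $\mu$, and let $n_{\mathsf o}$ be the number of them that are zero. Then:
\begin{enumerate}
\item The Lyapunov exponents of~\eqref{eq:closed} are $-|\lambda_1|,\ldots,-|\lambda_n|$.
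\item For $\mu$-almost every $\omega$, we have $\dim\bS(\omega)=n-n_{\mathsf o}$, and all optimal trajectories converge exponentially.
\end{enumerate}
In particular, $\bS(\omega)=\R^n$ almost surely if and only if no Lyapunov exponent is zero.
\end{theorem}

The two criteria are different. There are almost periodic systems $\dot x=A(\omega_t)x$ in the plane with nonzero Lyapunov exponents and no exponential dichotomy; see~\cite{Mill} and \cite[Chapter~8]{JONNF}. Take such an $A$ and $B=I$. Then, $\bS(\omega)=\R^2$ for almost every phase, whereas $\bS(\omega)\neq\R^2$ on a residual set of phases.

\section{Proof of Theorems~\ref{th:main} and~\ref{th:global}}\label{sec:proofmain}

We prove sufficiency in Subsection~\ref{ssec:suff} and necessity in Subsection~\ref{ssec:nec}. Only the latter uses Theorem~\ref{th:obstruction}. We start with a tracking estimate.

\begin{lemma}\label{lem:track}
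There exist $r_0>0$ and $C\geq1$ with the following property. Let $\omega\in\Omega$, and let $y:[0,\infty)\to\overline D_{r_0}$ be a $C^1$ curve with $\|\dot y-f(\omega_t,y)\|\leq d$. If $C(\|x_0-y(0)\|+d)\leq r_0$, then the solution of~\eqref{eq:sys} with $x(0)=x_0$ and $u=F(\omega_t)(x-y)$ exists on $[0,\infty)$ and satisfies
$$
\|x(t)-y(t)\|\leq C\left(e^{-\alpha t}\|x_0-y(0)\|+d\right).
$$
\end{lemma}

\begin{proof}
The error $z:=x-y$ obeys $\dot z=(A+BF)z+\rho-(\dot y-f(y))$, where
$$
\rho:=\left[f(y+z)-f(y)-Az\right]+\left[g(y+z)-B\right]Fz.
$$
Choose $r_0$ so small that $\|\rho\|\leq(\alpha/c)\|z\|$ whenever $\|y\|\leq r_0$ and $\|z\|\leq2r_0$. As long as $\|z\|\leq2r_0$, we get from~\eqref{eq:stab} that
$$
\|z(t)\|\leq\psi(t):=ce^{-2\alpha t}\|z(0)\|+\int_0^te^{-2\alpha(t-s)}\left(\alpha\|z(s)\|+cd\right)\rrd s.
$$
Since $\dot\psi\leq-\alpha\psi+cd$, we have $\|z(t)\|\leq ce^{-\alpha t}\|z(0)\|+cd/\alpha$. With $C:=c\max\{1,1/\alpha\}$, this bound is at most $r_0$, and it therefore persists for all $t\geq0$.
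\end{proof}

Taking $y=0$, we find a constant $C_1$, and for each $N$ a radius $\delta_N>0$, such that
\begin{equation}\label{eq:quad}
V_N(\omega,x_0)\leq C_1\|x_0\|^2\quad\mbox{for all }(\omega,x_0)\in\Omega\times D_{\delta_N}.
\end{equation}
By concatenation of controls, any solution of~\eqref{eq:sys} that stays in $N$ on $[0,T]$ satisfies
\begin{equation}\label{eq:dp}
V_N(\omega,x(0))\leq\int_0^T\|u(t)\|^2\rrd t+V_N(\omega_T,x(T)).
\end{equation}

\begin{lemma}\label{lem:usc}
The function $V_N:\Omega\times N\to[0,\infty]$ is upper semicontinuous.
\end{lemma}

\begin{proof}
Let $u\in\cU_N(\omega,x_0)$ have trajectory $x$, and let $T$ be such that $\|x(T)\|<\delta_N$. For $(\omega',x_0')$ near $(\omega,x_0)$, the solution driven by $u$ is uniformly close to $x$ on $[0,T]$, and so stays in $N$ there. By~\eqref{eq:quad} and~\eqref{eq:dp},
$$
\limsup_{(\omega',x_0')\to(\omega,x_0)}V_N(\omega',x_0')\leq\eta(u)+C_1\|x(T)\|^2.
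$$
Let $T\to\infty$ and take the infimum over $u$.
\end{proof}

\subsection{Proof of sufficiency}\label{ssec:suff}

We use a standard closure property of control-affine systems.

\begin{lemma}\label{lem:compact}
Let $I$ be $[0,\infty)$ or $\R$, and let the intervals $I_k\ni0$ increase to $I$. Let $(x^k,u^k)$ solve~\eqref{eq:sys} on $I_k$ with phase $\omega^k$. Suppose that the $x^k$ take values in a compact set $Q$ and that the $u^k$, extended by zero, are bounded in $\rL^2(I)$. Then, along a subsequence, $\omega^k\to\omega$, $x^k\to x$ locally uniformly, and $u^k\to u$ weakly, where $(x,u)$ solves~\eqref{eq:sys} on $I$ with phase $\omega$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\|x^k(t)-x^k(s)\|$ is at most a fixed multiple of $|t-s|+|t-s|^{1/2}$. The Arzel\`a--Ascoli theorem and weak compactness provide the subsequence. Since $f(\omega^k_t,x^k(t))$ and $g(\omega^k_t,x^k(t))$ converge locally uniformly, we may pass to the limit in the integral form of~\eqref{eq:sys}.
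\end{proof}

\begin{proposition}\label{prop:suff}
Let $Q\subset\R^n$ be a compact set that contains no nonzero entire free solution. Then:
\begin{enumerate}
\item Every solution $x:[0,\infty)\to Q$ of~\eqref{eq:sys} with $\eta(u)<\infty$ tends to $0$.
\item For every $\epsilon>0$ there is a $\delta>0$ such that every solution $x:[0,\infty)\to Q$ with $\|x(0)\|<\delta$ and $\eta(u)<\delta$ stays in $D_\epsilon$, whatever its phase.
\item If $Q\subset N$ and Problem~\ref{prob} has a minimizing sequence with trajectories in $Q$, then it has a solution with trajectory in $Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
If item~1 fails, then $\|x(t_k)\|\geq\epsilon>0$ for some $t_k\uparrow\infty$. The translates $u(t_k+\cdot)$ tend weakly to zero. By Lemma~\ref{lem:compact}, the translates $x(t_k+\cdot)$ accumulate at a nonzero entire free solution in $Q$, a contradiction.

If item~2 fails, then there are solutions in $Q$ with $x^k(0)\to0$, $\eta(u^k)\to0$, and $\|x^k(t_k)\|\geq\epsilon$. If $t_k$ is unbounded, then translation gives the same contradiction as above. If $t_k$ is bounded, then Lemma~\ref{lem:compact} gives a nonzero free solution that starts at $0$, contrary to uniqueness.

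For item~3, apply Lemma~\ref{lem:compact} to the minimizing sequence. The limit stays in $Q\subset N$, and $\eta(u)\leq V_N(\omega,x_0)$ by weak lower semicontinuity. By item~1, $u$ is admissible.
\end{proof}

\step{Proof that (a) implies (c).}
Let $r$ be as in Definition~\ref{def:iso} and $N:=D_r$. Given $\epsilon\in(0,r)$, take $\delta$ from item~2 of Proposition~\ref{prop:suff} with $Q=\overline D_r$. Suppose that $\|x_0\|<\min\{\delta,\delta_N\}$ and $C_1\|x_0\|^2<\delta$. By~\eqref{eq:quad}, there is a minimizing sequence with energies below $\delta$, and its trajectories stay in $D_\epsilon$. Item~3, with $Q=\overline D_\epsilon$, yields an optimal control. Its trajectory stays in $D_\epsilon$, again by item~2.\hfill$\qed$

\step{Proof that (c) implies (b).}
Let $D_r\subseteq N$. An optimal control in $N$ whose trajectory stays in $D_r$ is also optimal in $D_r$.\hfill$\qed$

\step{Proof of sufficiency in Theorem~\ref{th:global}.}
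Proposition~\ref{prop:suff} now applies to every compact set. By (G1) and (G2), each $(\omega,x_0)$ has a minimizing sequence with uniformly bounded trajectories, so item~3 gives an optimal control. By~\eqref{eq:quad} and (G2) with $R=1$, the optimal trajectories that start near the origin lie in a common compact set. Item~2 and~\eqref{eq:quad} then give stable solvability.\hfill$\qed$

\subsection{Proof of necessity}\label{ssec:nec}

Theorem~\ref{th:obstruction} enters through the following lemma.

\begin{lemma}\label{lem:return}
Let $Q\subset N$ be compact, and suppose that Problem~\ref{prob} has a solution in $N$ for every point of $\Omega\times Q$. Then, every entire free solution $\gamma$ in $Q$ satisfies
\begin{equation}\label{eq:return}
\liminf_{t\to-\infty}\|\gamma(t)\|=\liminf_{t\to\infty}\|\gamma(t)\|=0.
\end{equation}
\end{lemma}

\begin{proof}
The backward and forward limit sets of $(\omega_t,\gamma(t))$ are nonempty compact invariant subsets of $\Omega\times Q$. Each contains a minimal set, which lies in $\Omega\times\{0\}$ by Theorem~\ref{th:obstruction}.
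\end{proof}

Choose $L>0$ such that $\|\partial_xf(\omega,x)-A(\omega)\|\leq L\|x\|$ on $\Omega\times\overline D_{r_0}$, and set $r_*:=\min\{r_0,1/(8CL)\}$.

\begin{lemma}\label{lem:graze}
Let $0<r\leq r_*$, and let $\gamma:[0,\infty)\to\overline D_r$ be a free solution with phase $\omega$. If $\|\gamma(0)\|\leq r/(4C)$ and $\liminf_{t\to\infty}\|\gamma(t)\|=0$, then $V_{D_r}(\omega,\gamma(0))=0$.
\end{lemma}

\begin{proof}
Let $\epsilon\in(0,1)$, $y:=(1-\epsilon)\gamma$, and $\widetilde f(x):=f(x)-Ax$. The linear terms cancel in $\dot y-f(y)$, so
$$
\|\dot y-f(y)\|=\|(1-\epsilon)\widetilde f(\gamma)-\widetilde f(y)\|\leq\epsilon\|\widetilde f(\gamma)\|+\|\widetilde f(\gamma)-\widetilde f(y)\|\leq2L\epsilon r^2=:d.
$$
With $x_0:=\gamma(0)$, we have $C(\|x_0-y(0)\|+d)\leq\epsilon r/4+\epsilon r/4\leq r_0$. Lemma~\ref{lem:track} gives a solution $x$ issued from $x_0$ with $\|x-y\|\leq\epsilon r/2$. Hence, for all $t\geq0$,
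$$
\|x(t)\|\leq(1-\epsilon/2)r<r\quad\mbox{and}\quad\|u(t)\|\leq\epsilon r\max_\Omega\|F\|.
$$
Fix $T$ with $\|\gamma(T)\|<\delta_{D_r}$. For small $\epsilon$, inequalities~\eqref{eq:quad} and~\eqref{eq:dp} give
$$
V_{D_r}(\omega,x_0)\leq T\epsilon^2r^2\max_\Omega\|F\|^2+C_1\left(\|\gamma(T)\|+\epsilon r/2\right)^2.
$$
Letting $\epsilon\to0$, we obtain $V_{D_r}(\omega,x_0)\leq C_1\|\gamma(T)\|^2$. The right hand side can be made arbitrarily small by the choice of $T$.
\end{proof}

\step{Proof that (b) implies (a).}
Suppose that the problem is locally solvable in $D_r$ for all $r\leq r_1$, and let $\delta(r)\leq r$ be a corresponding radius of initial states. If (a) fails, then there is an entire free solution $\gamma$ with
$$
0<r:=\sup_{t\in\R}\|\gamma(t)\|<\min\{\delta(r_1),r_*\}.
$$
Replacing $\gamma$ with a limit of its translates (Lemma~\ref{lem:compact}), we may assume that the supremum is attained. By Lemma~\ref{lem:return}, with $N=D_{r_1}$ and $Q=\overline D_r$, the solution $\gamma$ satisfies~\eqref{eq:return}. After a translation in time, we may therefore assume that
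$$
\|\gamma(0)\|<\min\{\delta(r),r/(4C)\}\quad\mbox{and}\quad\|\gamma(t_*)\|=r\ \mbox{ for some }t_*>0.
$$
Let $\omega$ be the phase of $\gamma$. Since $\|\gamma(0)\|<\delta(r)$, there is an optimal control in $D_r$ for $(\omega,\gamma(0))$. By Lemma~\ref{lem:graze}, it has zero energy, so its trajectory is $\gamma$. But $\gamma(t_*)\notin D_r$, a contradiction. Theorem~\ref{th:main} follows.\hfill$\qed$

\step{Proof of necessity in Theorem~\ref{th:global}.}
Let $\gamma$ be a bounded entire free solution with phase $\omega$ and $\gamma(0)\neq0$. It satisfies~\eqref{eq:return} by Lemma~\ref{lem:return}. By~\eqref{eq:quad} and~\eqref{eq:dp}, we have $V_{\R^n}(\omega_s,\gamma(s))=0$ for every $s$. Thus, for $s<0$, the only optimal trajectory from $(\omega_s,\gamma(s))$ is the free one, and it passes through $\gamma(0)$. Since $\gamma(s)$ can be taken arbitrarily small, the problem is not stably solvable.\hfill$\qed$

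\section{The case of recurrent initial states}\label{sec:obstruction}

In this section we prove Theorem~\ref{th:obstruction} and Proposition~\ref{prop:structure}. Nothing from Subsection~\ref{ssec:nec} is used.

\subsection{A maximum principle}

A variation of an admissible control usually destroys convergence to the origin. We correct each variation with the feedback $F$, and obtain a maximum principle with no abnormal multiplier.

\begin{proposition}\label{prop:pmp}
Let $v$ be an optimal control in $N$ for $(\omega,x_0)$, with trajectory $y$. Then, there is a $p:[0,\infty)\to\R^n$ such that $(y,p)$ solves~\eqref{eq:ham} and $v=-g(\omega_t,y)^\top p$ almost everywhere. Moreover,
\begin{align}
\|p(t)\|^2&\leq C'\int_t^\infty\|v(s)\|^2\rrd s\quad\mbox{for some $C'$ and all }t\geq0,\label{eq:pbound}\\
V_N(\omega,x_0+h)&\leq V_N(\omega,x_0)+2p(0)^\top h+O(\|h\|^2)\quad\mbox{as }h\to0.\label{eq:super}
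\end{align}
\end{proposition}

\begin{proof}
Below, $C'$ denotes constants that do not depend on $t$ or $\epsilon$. Set
$$
G(t):=g(\omega_t,y(t)),\qquad J(t):=\partial_xf(\omega_t,y(t))+\sum_{j=1}^mv_j(t)\,\partial_xg_j(\omega_t,y(t)),
$$
and let $\widehat\Psi$ be the transition matrix of $\widehat A:=J+GF$. Since $y$ is bounded,
$$
\Delta:=\|\widehat A-(A+BF)\|\leq C'(\|y\|+\|v\|).
$$
As $y(t)\to0$ and $v\in\rL^2$, we have $\int_t^{t+1}\Delta\to0$. By~\eqref{eq:stab} and Gronwall's inequality,
\begin{equation}\label{eq:hatpsi}
\|\widehat\Psi(t,s)\|\leq c\exp\left(-2\alpha(t-s)+c\int_s^t\Delta\right)\leq C'e^{-\alpha(t-s)}\quad\mbox{for }t\geq s\geq0.
\end{equation}

\step{Admissible variations.}
Fix $\xi_0\in\R^n$ with $\|\xi_0\|\leq1$ and a continuous, compactly supported $w:[0,\infty)\to\R^m$. Let $\xi$ solve $\dot\xi=\widehat A\xi+Gw$ with $\xi(0)=\xi_0$. By~\eqref{eq:hatpsi}, $\|\xi(t)\|\leq be^{-\alpha t}$ for a constant $b$ independent of $\xi_0$.

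For small $\epsilon\neq0$, start at $x_0+\epsilon\xi_0$ and apply $u:=v+\epsilon w+F(x-y)$. While $z:=x-y$ has norm at most $1$, Taylor's formula gives
$$
\dot z=\widehat Az+\epsilon Gw+\rho,\qquad\|\rho\|\leq C'\left((1+\|v\|)\|z\|^2+|\epsilon|\,\|w\|\,\|z\|\right).
$$
Suppose that $\|z(s)\|\leq(b+1)|\epsilon|e^{-\alpha s}$ on $[0,t]$. Then $\|\rho(s)\|\leq C'\epsilon^2(1+\|v(s)\|)e^{-2\alpha s}$ on this interval, and~\eqref{eq:hatpsi} yields
\begin{equation}\label{eq:second}
\|z(t)-\epsilon\xi(t)\|\leq C'\epsilon^2e^{-\alpha t}\int_0^\infty(1+\|v(s)\|)e^{-\alpha s}\rrd s.
\end{equation}
The integral is finite, so $\|z(t)\|\leq(b+\frac12)|\epsilon|e^{-\alpha t}$ when $\epsilon$ is small. By continuity, the supposed bound, and with it~\eqref{eq:second}, holds for all $t\geq0$. The set $y([0,\infty))\cup\{0\}$ is a compact subset of $N$. Hence $u$ is admissible for small $\epsilon$ and, uniformly in $\xi_0$,
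\begin{equation}\label{eq:expand}
\eta(u)=\eta(v)+2\epsilon\int_0^\infty v^\top(w+F\xi)\,\rrd t+O(\epsilon^2).
\end{equation}

\step{The costate.}
Define
$$
p(s):=\int_s^\infty\widehat\Psi(t,s)^\top F(\omega_t)^\top v(t)\,\rrd t.
$$
Then $\dot p=-\widehat A^\top p-F^\top v$, and~\eqref{eq:pbound} follows from~\eqref{eq:hatpsi} and the Cauchy--Schwarz inequality. By Fubini's theorem, the integral in~\eqref{eq:expand} equals
$$
p(0)^\top\xi_0+\int_0^\infty(v+G^\top p)^\top w\,\rrd t.
$$
Taking $w=0$ gives~\eqref{eq:super}. Taking $\xi_0=0$ and using the optimality of $v$ gives $v=-G^\top p$ almost everywhere. The equation for $p$ then reduces to $\dot p=-J^\top p$, which is the second equation of~\eqref{eq:ham}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:obstruction}}

We will use the following observation twice.

\begin{lemma}\label{lem:const}
Let $M$ be a minimal set, and let $h:M\to[0,\infty]$ be upper semicontinuous. If $h$ is nondecreasing along all orbits, or nonincreasing along all orbits, then it is constant.
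\end{lemma}

\begin{proof}
A nonempty set $\{h\geq a\}$ is closed and contains a half-orbit, so it equals $M$.
\end{proof}

Let $M$ be as in the theorem. For $\zeta\in M$, let $\Lambda(t,\zeta)$ be the fundamental matrix of the adjoint equation $\dot q=-\partial_xf(\varphi_t\zeta)^\top q$, with $\Lambda(0,\zeta)=I$. Consider the costates that have produced no control in the past:
$$
\bE_T(\zeta):=\left\{q\in\R^n: g(\varphi_t\zeta)^\top\Lambda(t,\zeta)q=0\mbox{ for all }t\in[-T,0]\right\},\quad\bE(\zeta):=\bigcap_{T>0}\bE_T(\zeta).
$$
The subspace $\bE(\zeta)$ may be nonzero, since controllability is not assumed. The next lemma shows that its elements produce no control in the future either.

\begin{lemma}\label{lem:silent}
If $\zeta\in M$ and $q\in\bE(\zeta)$, then $g(\varphi_t\zeta)^\top\Lambda(t,\zeta)q=0$ for all $t\in\R$.
\end{lemma}

\begin{proof}
Let $s>0$. We have $\Lambda(t,\varphi_s\zeta)\Lambda(s,\zeta)=\Lambda(t+s,\zeta)$. Thus, $\Lambda(s,\zeta)q\in\bE(\varphi_s\zeta)$ if and only if $g(\varphi_t\zeta)^\top\Lambda(t,\zeta)q=0$ for all $t\leq s$. In particular,
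\begin{equation}\label{eq:incl}
\bE(\varphi_s\zeta)\subseteq\Lambda(s,\zeta)\bE(\zeta),
\end{equation}
so $\dim\bE$ is nonincreasing along orbits. The set $\{(\zeta,q):q\in\bE(\zeta)\}$ is closed. Taking limits of orthonormal bases, we see that $\dim\bE$ is upper semicontinuous. By Lemma~\ref{lem:const}, it is constant on $M$. Hence~\eqref{eq:incl} is an equality for every $s>0$, which proves the lemma.
\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:usc} and~\eqref{eq:dp}, the function $V_N$ is upper semicontinuous on $M$ and nondecreasing along its orbits. By Lemma~\ref{lem:const}, it is constant on $M$.

Suppose that $\zeta=(\omega,x_0)\in M$ has an optimal control $v$, with trajectory $y$. Write $\varphi_t\zeta=(\omega_t,\gamma(t))$. The subspaces $\bE_T(\zeta)$ decrease with $T$, so we can fix $T$ such that $\bE_T(\zeta)=\bE(\zeta)$. Extend $v$ by $0$, and $y$ by $\gamma$, on $[-T,0)$. After a shift of time, the extended control is admissible for $\varphi_{-T}\zeta$. Its energy is $V_N(\zeta)=V_N(\varphi_{-T}\zeta)$, so it is optimal.

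Proposition~\ref{prop:pmp} provides a costate $p$ on $[-T,\infty)$. On $[-T,0]$ we have $g(\varphi_t\zeta)^\top p(t)=0$, so $p$ solves the adjoint equation there. It follows that $p(0)\in\bE_T(\zeta)=\bE(\zeta)$. By Lemma~\ref{lem:silent}, the curve $(\gamma(t),\Lambda(t,\zeta)p(0))$ solves~\eqref{eq:ham} for all $t$. It agrees with $(y,p)$ at $t=0$, and hence $y=\gamma$ on $[0,\infty)$.

Since $y(t)\to0$, the set $M$ meets the compact invariant set $\Omega\times\{0\}$. By minimality, $M\subseteq\Omega\times\{0\}$, contrary to the hypothesis.\hfill$\qed$

\subsection{Proof of Proposition~\ref{prop:structure}}

Item~1 is contained in Proposition~\ref{prop:pmp}.

\step{Proof of item~2.}
Suppose that $x_0$ has two distinct optimal controls, with costates $p$ and $\widetilde p$. Uniqueness for~\eqref{eq:ham} gives $p(0)\neq\widetilde p(0)$. After relabeling, there are an index $i$ and a rational number $a$ with $2p_i(0)<a<2\widetilde p_i(0)$. Let $W(x):=V_N(\omega,x)-ax_i$, and let $h'$ denote $h$ with its $i$th entry removed. Apply~\eqref{eq:super} with $p$ when $h_i>0$, and with $\widetilde p$ when $h_i<0$. We find an integer $k\geq1$ such that
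$$
W(x_0+h)<W(x_0)\quad\mbox{for all }h\in\Gamma_k:=\left\{h:0<\|h\|\leq1/k,\ k\|h'\|\leq|h_i|\right\}.
$$
Since $\Gamma_k=-\Gamma_k$, two such states with the same triple $(i,a,k)$ cannot differ by an element of $\Gamma_k$. The states with a given triple therefore lie locally on the graph of a Lipschitz function of $n-1$ variables, and so form a null set. There are countably many triples.

\step{Proof of item~3.}
Let $y$ be an exponentially convergent optimal trajectory, with control $v$. The tails of $v$ are optimal, so~\eqref{eq:quad} gives $\int_t^\infty\|v\|^2\leq C_1\|y(t)\|^2$ for large $t$. By~\eqref{eq:pbound}, the solution $(y,p)$ of~\eqref{eq:ham} tends to $(0,0)$ exponentially. The linearization of~\eqref{eq:ham} at $(0,0)$ is block triangular, with diagonal blocks $A$ and $-A^\top$. Since $A$ has an imaginary eigenvalue, the number $\ell$ of eigenvalues of this linearization with negative real part is less than $n$.

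By the stable manifold theorem \cite[Chapter~IX]{Hartman}, every solution that converges exponentially to $(0,0)$ eventually lies on a fixed $C^1$ manifold of dimension $\ell$. Its initial value thus lies in one of the countably many images of this manifold under the flow at negative integer times. The projections of these images to $\R^n$ are null sets.\hfill$\qed$

\section{The case of linear systems}\label{sec:linear}

We now consider system~\eqref{eq:lin}, and write $V$ and $\cU$ for $V_{\R^n}$ and $\cU_{\R^n}$.

\subsection{The Riccati equation}

The following lemma is an application of classical linear-quadratic theory.

\begin{lemma}\label{lem:riccati}
There is a Borel function $K$ on $\Omega$, with $0\leq K=K^\top\leq C_1I$, such that $V(\omega,x_0)=x_0^\top K(\omega)x_0$. For every $\omega$, the function $t\mapsto K(\omega_t)$ is $C^1$ and solves
\begin{equation}\label{eq:riccati}
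\dot K+A^\top K+KA-KBB^\top K=0.
\end{equation}
If $X(t,\omega)$ is the fundamental matrix of~\eqref{eq:closed}, with $X(0,\omega)=I$, then
\begin{equation}\label{eq:S}
\bS(\omega)=\{x_0\in\R^n:X(t,\omega)x_0\to0\mbox{ as }t\to\infty\},
\end{equation}
and for $x_0\in\bS(\omega)$ the unique optimal control is $u=-B^\top Kx$.
\end{lemma}

\begin{proof}
The feedback $u=Fx$ generates an admissible control $u_{x_0}$ that is linear in $x_0$, and $\cU(\omega,x_0)=u_{x_0}+\cU(\omega,0)$. Thus $V(\omega,x_0)$ is the squared distance from $u_{x_0}$ to the subspace $\cU(\omega,0)$ of $\rL^2$, which is a quadratic form in $x_0$. The bound and the measurability follow from~\eqref{eq:quad} and Lemma~\ref{lem:usc}.

For $s<T$, splitting controls at time $T$ shows that $V(\omega_s,\cdot)$ is the value function of the problem on $[s,T]$ with cost $\int_s^T\|u\|^2\rrd t+x(T)^\top K(\omega_T)x(T)$. This finite-horizon problem has a positive semidefinite terminal weight, so its value is given by the solution of~\eqref{eq:riccati} with terminal value $K(\omega_T)$; see~\cite{Brockett}. Completing the square, we obtain for every solution of~\eqref{eq:lin} that
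$$
\int_0^T\|u\|^2\rrd t+x(T)^\top K(\omega_T)x(T)=x_0^\top K(\omega)x_0+\int_0^T\|u+B^\top Kx\|^2\rrd t.
$$
Since $K$ is bounded, an admissible control is optimal exactly when $u=-B^\top Kx$. Since $K\geq0$, this feedback always has finite energy. It is therefore admissible exactly when its trajectory tends to zero.
\end{proof}

For~\eqref{eq:lin}, the Hamiltonian system~\eqref{eq:ham} is
\begin{equation}\label{eq:linham}
\dot x=Ax-BB^\top p,\qquad\dot p=-A^\top p.
\end{equation}
If $K$ is any symmetric solution of~\eqref{eq:riccati}, then the substitution $q:=p-Kx$ turns~\eqref{eq:linham} into
\begin{equation}\label{eq:triangular}
\dot x=(A-BB^\top K)x-BB^\top q,\qquad\dot q=-(A-BB^\top K)^\top q.
\end{equation}

\subsection{Proof of Theorem~\ref{th:minimal}}

We use the theorem of Sacker and Sell~\cite{SS} and Selgrade~\cite{Selgrade}: over a minimal flow, $\dot x=A(\omega_t)x$ has an exponential dichotomy if and only if it has no nonzero bounded entire solution for any phase. By Baire's theorem, (ii) implies (iii).

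\step{Proof that (i) implies (ii).}
The origin is an isolated invariant set. By Theorem~\ref{th:main}, for a small $r>0$ and all small $x_0$, there is an optimal control $v$ in $D_r$. Suppose that $u\in\cU(\omega,x_0)$ has smaller energy. The trajectory of $v$ has compact closure in $D_r$, and that of $u$ is bounded. For small $s>0$, the control $(1-s)v+su$ is then admissible in $D_r$, and it has smaller energy than $v$ by convexity. This is impossible, so $v$ is optimal in $\R^n$. Since $\bS(\omega)$ is a subspace, it equals $\R^n$.

\step{Proof that (iii) implies (i).}
Let $\Omega_0$ be the set of continuity points of $K$. It is residual, because each entry of $K$ is a linear combination of real-valued upper semicontinuous functions by Lemma~\ref{lem:usc}. The pair $(X(t,\omega),K(\omega_t)X(t,\omega))$ is the matrix solution of~\eqref{eq:linham} with initial value $(I,K(\omega))$. Hence, for each $t\in\R$, both $\omega\mapsto X(t,\omega)$ and $\omega\mapsto K(\omega_t)$ are continuous at the points of $\Omega_0$. In particular, $\Omega_0$ is invariant.

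We first show that~\eqref{eq:closed} is uniformly exponentially stable over $\Omega_0$. By (iii) and~\eqref{eq:S}, the set
$$
\Omega_1:=\{\omega\in\Omega_0:X(t,\omega)\to0\mbox{ as }t\to\infty\}
$$
is nonmeager. So, for some integer $k$, the phases with $\sup_{t\geq0}\|X(t,\omega)\|\leq k$ are dense in a nonempty open set $O$. By continuity, this bound holds on all of $O\cap\Omega_0$. By minimality and compactness, all forward orbits meet any given nonempty open set within a common bounded time. Since the coefficients of~\eqref{eq:closed} are bounded, there is a $b\geq1$ such that
$$
\|X(t,\omega)\|\leq b\quad\mbox{for all }\omega\in\Omega_0\mbox{ and }t\geq0.
$$

Take a point of $\Omega_1$. For some $T>0$, we have $\|X(T,\cdot)\|<1/(2b^2)$ on an open neighborhood $O'$ of this point. Let $T'$ be a time within which all forward orbits meet $O'$. Given $\omega\in\Omega_0$, choose $s\in[0,T']$ with $\omega_s\in O'$. Then,
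$$
\|X(T+T',\omega)\|\leq\|X(T'-s,\omega_{s+T})\|\,\|X(T,\omega_s)\|\,\|X(s,\omega)\|\leq\tfrac12.
$$
By iteration, there are $b',\beta>0$ with $\|X(t,\omega)\|\leq b'e^{-\beta t}$ for all $\omega\in\Omega_0$ and $t\geq0$.

Now let $\omega\in\Omega$ be arbitrary, and choose $\omega^j\in\Omega_0$ with $\omega^j\to\omega$. The functions $t\mapsto K(\omega^j_t)$ are uniformly bounded and, by~\eqref{eq:riccati}, uniformly Lipschitz. A subsequence converges locally uniformly to a bounded symmetric solution $\widetilde K$ of~\eqref{eq:riccati} with phase $\omega$. The transition matrix $\widetilde X$ of $A-BB^\top\widetilde K$ inherits the bound $\|\widetilde X(t,s)\|\leq b'e^{-\beta(t-s)}$ for all $t\geq s$.

Let $x$ be a bounded entire free solution with phase $\omega$. Then $(x,0)$ solves~\eqref{eq:linham}, so $x$ and $q:=-\widetilde Kx$ form a bounded solution of~\eqref{eq:triangular}, with $\widetilde K$ in place of $K$. Letting $t\to\infty$ in $q(s)=\widetilde X(t,s)^\top q(t)$ gives $q=0$. Letting $s\to-\infty$ in $x(t)=\widetilde X(t,s)x(s)$ then gives $x=0$. The theorem of Sacker, Sell and Selgrade yields (i).\hfill$\qed$

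\subsection{Proof of Theorem~\ref{th:ergodic}}

We use the multiplicative ergodic theorem for linear systems with bounded measurable coefficients, in the following form \cite[Chapters~3 and~5]{Arnold}. Almost surely, the state space is the direct sum of measurable invariant subspaces, one for each distinct exponent. On each of them, $t^{-1}\log\|x(t)\|$ converges to that exponent, uniformly over unit initial states. The exponents of the adjoint system are the negatives of the original ones. The exponents of a block triangular system are those of its diagonal blocks, with multiplicity.

We also use a theorem of Kesten~\cite{Kesten}: if $\Sigma_k$ are the partial sums of a real stationary sequence, then $\liminf\Sigma_k/k>0$ almost surely on the event $\{\Sigma_k\to\infty\}$.

\step{Proof of item~1.}
Let $\nu_1,\ldots,\nu_n$ be the exponents of~\eqref{eq:closed}. Systems~\eqref{eq:linham} and~\eqref{eq:triangular} have exponents $\pm\lambda_i$ and $\pm\nu_i$, respectively. They are related by a bounded change of variables with bounded inverse. Thus $|\nu_i|=|\lambda_i|$ after reordering, and it suffices to show that at least $n-n_{\mathsf o}$ of the $\nu_i$ are negative.

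For almost every $\omega$, the exponentially decaying solutions $(x,p)$ of~\eqref{eq:linham} form a space of dimension $n-n_{\mathsf o}$. For such a solution, $v:=-B^\top p$ is admissible for $x(0)$. Let $u$ be any admissible control for $x(0)$, with trajectory $\widetilde x$. Then,
$$
\frac{\rrd}{\rrd t}\,p^\top(\widetilde x-x)=-v^\top(u-v),
$$
and $p^\top(\widetilde x-x)$ vanishes at $0$ and at $\infty$. Hence $\eta(u)=\eta(v)+\eta(u-v)$, so $v$ is optimal. By Lemma~\ref{lem:riccati}, $x$ is an exponentially decaying solution of~\eqref{eq:closed}.

If $x(0)=0$, then optimality gives $B^\top p=0$, so $\dot p=-(A+BF)^\top p$. In this case $p(0)=\Psi_\omega(t,0)^\top p(t)$ for all $t\geq0$, and $p(0)=0$ by~\eqref{eq:stab}. The map $(x,p)\mapsto x(0)$ is therefore injective, and~\eqref{eq:closed} has at least $n-n_{\mathsf o}$ negative exponents.

\step{Proof of item~2.}
By item~1, we have almost surely an invariant splitting $\R^n=\bE_{\mathsf a}(\omega)\oplus\bE_{\mathsf o}(\omega)$ for~\eqref{eq:closed}, where $\bE_{\mathsf a}$ carries the $n-n_{\mathsf o}$ negative exponents and $\bE_{\mathsf o}$ carries the zero ones. By~\eqref{eq:S}, $\bE_{\mathsf a}\subseteq\bS$. It remains to show that $\bS_{\mathsf o}:=\bS\cap\bE_{\mathsf o}$ is almost surely zero.

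By~\eqref{eq:S}, the family of subspaces $\bS(\omega)$ is invariant under~\eqref{eq:closed} and has a Borel graph. It is thus measurable for the completion of $\mu$. Hence $\bS_{\mathsf o}$ is invariant and measurable as well, and its dimension is almost surely constant by ergodicity.

Suppose that this dimension is positive. Let $h(\omega)$ be the logarithm of the factor by which $X(1,\omega)$ multiplies volumes in $\bS_{\mathsf o}(\omega)$. Then $h$ is bounded and measurable, and
$$
\Sigma_k:=\sum_{j=0}^{k-1}h(\omega_j)
$$
is the logarithm of the corresponding factor for $X(k,\omega)$. Since $\bS_{\mathsf o}\subseteq\bS$, we have $\Sigma_k\to-\infty$ almost surely. Since $\bS_{\mathsf o}\subseteq\bE_{\mathsf o}$, we have $\Sigma_k/k\to0$ almost surely. This contradicts Kesten's theorem, applied to $-h$. We conclude that $\bS=\bE_{\mathsf a}$ almost surely.\hfill$\qed$

\end{document}
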